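\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mode}{\widehat{\theta}_n}

\begin{document}

\title{\bf A Short Proof of the Risk and Termination Properties of Consecutive Sequential Probability Ratio Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chen's theorem on consecutive sequential probability ratio tests of composite hypotheses with a unimodal likelihood. On every sample path, the test stops exactly when all of its probability ratios are outside their continuation intervals, so termination follows from a union bound. The risk bounds and the monotonicity of the error probabilities follow together from one chain of inequalities between likelihoods.
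\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be a finite or infinite sequence of possibly dependent observations whose law is indexed by $\theta\in\Theta\subseteq\mathbb{R}$. Cut points $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ define $m\ge2$ hypotheses
\[
\HH_i:\ \theta_i<\theta\le\theta_{i+1},\qquad 0\le i<m.
\]
Each finite cut point $\theta_i$ lies in an indifference interval $(a_i,b_i)$ with endpoints in $\Theta$, where
\[
a_1<b_1\le a_2<b_2\le\dots\le a_{m-1}<b_{m-1}.
\]
Put $a_0=b_0=-\infty$, $a_m=b_m=\infty$ and $\varTheta_i=\Theta\cap[b_i,a_{i+1}]$. Given levels $\delta_i\in(0,1)$, one seeks a sequential test that stops almost surely and satisfies
\begin{equation}\label{risk}
\Pr\{\text{Reject }\HH_i\mid\theta\}\le\delta_i,\qquad \theta\in\varTheta_i,\quad 0\le i<m.
\end{equation}

The classical solution for two hypotheses is Wald's sequential probability ratio test \cite{Wald}. For three hypotheses on a normal mean, Sobel and Wald \cite{SW} combined two such tests, arranged so that their decisions cannot conflict. Armitage \cite{Armitage} monitored pairwise likelihood ratios simultaneously, and Paulson \cite{Paulson} treated any number of intervals for a normal mean. Chen \cite{Chen} introduced the \emph{consecutive sequential probability ratio test} (CSPRT), which uses one ratio for each indifference interval. His main result \cite[Theorem 3]{Chen} gives risk bounds, monotonicity and a termination criterion whenever the likelihood is unimodal. The only earlier proof we know is the original one. It uses Ville's maximal inequality, five further lemmas and a monotonicity lemma from \cite{ChenEst}. To prove termination, it determines the limiting behavior of the ratios and then considers six cases for the location of $\theta$.

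The proof given here rests on a deterministic observation: under unimodality, the ratios cannot give conflicting verdicts. The CSPRT therefore has the stopping time of the \emph{intersection rule} of De and Baron \cite{DB} (see also \cite[Section 3.2]{SF}), and the location of $\theta$ plays no part in its termination. For the error probabilities we merge two known ideas into one step. One is Wald's integration of a likelihood inequality over the samples leading to a given decision \cite{Wald}. The other is Chen's use of the position of the mode to obtain monotonicity \cite[Lemma 3]{ChenEst}. No result from the literature is needed in the proofs.

Section~\ref{secTest} describes the test and states its properties, Section~\ref{secEnd} concludes, and the appendices contain the proofs.

Our notation is as follows. The test may stop at the sample sizes in a set $\NN$ of positive integers, and $N^*=\sup\NN$. If $N^*$ is finite, a limit as $n\to N^*$ means the value at $N^*$. The vector $(X_1,\dots,X_n)$ has a density or mass function with respect to a measure $\mu_n$ that does not depend on $\theta$. Its value at the sample is written $f_n(\theta)$. We call $f_n$ \emph{unimodal} if for each sample there is a number $\mode$, called a mode, such that $f_n$ is non-decreasing on $\Theta\cap(-\infty,\mode]$ and non-increasing on $\Theta\cap[\mode,\infty)$. The endpoints $a_i,b_i$ are denoted by $\theta_i',\theta_i''$ in \cite{Chen}.

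\section{Consecutive Sequential Probability Ratio Tests}\label{secTest}

\subsection{Stopping and Decision Rules}

Fix $\alpha_i,\beta_i\in(0,1)$ for $0<i<m$, and set $\alpha_m=\beta_0=0$. The events
\[
R_{n,i}=\{f_n(a_i)\le\alpha_i f_n(b_i)\},\qquad
L_{n,i}=\{f_n(b_i)\le\beta_i f_n(a_i)\}
\]
say that the $i$-th ratio $f_n(b_i)/f_n(a_i)$ favors the right or the left endpoint, respectively. Following \cite{Chen}, we clear denominators so as to allow zero likelihoods. The event that neither occurs is
\[
C_{n,i}=\{\beta_i f_n(a_i)<f_n(b_i)<f_n(a_i)/\alpha_i\},
\]
on which the ratio lies in its continuation interval $(\beta_i,1/\alpha_i)$. Chen's test is the following.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\itshape
Say that $j\in\{0,\dots,m-1\}$ qualifies at time $n$ if $R_{n,i}$ occurs for all $0<i\le j$ and $L_{n,i}$ occurs for all $j<i<m$. Stop at the first time $\tau\in\NN$ at which some index qualifies, and accept $\HH_D$, where $D$ is a qualifying index.}}
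\end{center}

We put $\tau=\infty$ if no index ever qualifies. Every event involving $D$ is understood to include $\tau<\infty$, and rejecting a hypothesis means accepting another.

Two indices can qualify together only if $R_{n,i}$ and $L_{n,i}$ both occur for some $i$, that is, only if $f_n(a_i)=f_n(b_i)=0$. In such a tie, $D$ may be any measurable choice of a qualifying index $j$ with
\begin{equation}\label{tie}
a_j\le\mode\le b_{j+1}.
\end{equation}
Lemma~\ref{key} in Appendix~\ref{appA} shows that if any index qualifies, then some qualifying index satisfies (\ref{tie}). Thus the convention never delays stopping, and (\ref{tie}) holds automatically when there is no tie. Section~\ref{secZero} explains that the convention is implicit in \cite{Chen} and that ties cannot be broken arbitrarily.

\subsection{CSPRTs on Composite Hypotheses}

The following theorem contains \cite[Theorem 3]{Chen}.

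\begin{theorem}\label{main}
If $f_n$ is unimodal for every $n\in\NN$, the CSPRT has the following properties.

\smallskip
(I) For $0\le i<m$ and $\theta\in\varTheta_i$, the probability of rejecting $\HH_i$ is at most $\alpha_{i+1}+\beta_i$.

\smallskip
(II) For $0<j<m$, the function $\theta\mapsto\Pr\{D\ge j\mid\theta\}$ is non-decreasing and at most $\alpha_j$ on $\Theta\cap(-\infty,a_j]$.

\smallskip
(III) For $0<j<m$, the function $\theta\mapsto\Pr\{D<j\mid\theta\}$ is non-increasing and at most $\beta_j$ on $\Theta\cap[b_j,\infty)$.

\smallskip
(IV) The time $\tau$ is the first $n\in\NN$ at which none of $C_{n,1},\dots,C_{n,m-1}$ occurs. Moreover, $\Pr\{\tau<\infty\mid\theta\}=1$ for every $\theta\in\Theta$ such that
\begin{equation}\label{escape}
\Pr\{C_{n,i}\mid\theta\}\to0\quad\text{as }n\to N^*,\qquad 0<i<m.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appA}. By (I), any thresholds with $\alpha_{i+1}+\beta_i\le\delta_i$ achieve (\ref{risk}).

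The hypotheses are slightly weaker than those of \cite{Chen}. Statements (I)--(III) do not assume almost sure termination. Also, (\ref{escape}) concerns only the thresholds that the test uses. The original theorem assumes it for all thresholds in $(0,1)$, and its proof lets an auxiliary threshold tend to zero.

\subsection{CSPRTs on Simple Hypotheses}

To test $\HH_i:\theta=\vartheta_i$, where $\vartheta_0<\dots<\vartheta_{m-1}$, one runs the same test with $a_i=\vartheta_{i-1}$ and $b_i=\vartheta_i$ for $0<i<m$. The argument for Theorem~\ref{main} also gives Chen's companion result \cite[Theorem 4]{Chen}. (The limit $1$ printed in the termination condition of that result should read $0$.)

\begin{theorem}\label{simple}
For arbitrary likelihoods and any measurable choice of the qualifying index $D$, we have $\Pr\{\text{\rm Reject }\HH_i\mid\vartheta_i\}\le\alpha_{i+1}+\beta_i$ for $0\le i<m$. If every $f_n$ is unimodal, statement (IV) of Theorem~\ref{main} holds as well.
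\end{theorem}

The proof is in Appendix~\ref{appB}.

\subsection{Vanishing Likelihoods}\label{secZero}

The CSPRT is stated in \cite{Chen} as if the qualifying index were unique. The proof of Lemma 2 there takes $R_{n,i}\cap\{\mode\le a_i\}$ and $L_{n,i}\cap\{\mode\ge b_i\}$ to be empty, which forces (\ref{tie}) for the accepted index. These events can be nonempty when $f_n(a_i)=f_n(b_i)=0$, so we have made (\ref{tie}) explicit. Our proof needs only $D$ to be measurable. This is automatic in the absence of ties. In their presence, Lemma~\ref{key} constructs a measurable choice when $\mode$ is a statistic, as it is in \cite{Chen}.

With arbitrary tie-breaking the risk bound for composite hypotheses is false. Let the observations be independent and uniform on $[\theta-1,\theta+1]$, and take $m=2$, $a_1=0$, $b_1=1$. If $\theta=\pm4$, then $f_1(0)=f_1(1)=0$ almost surely, and both indices qualify at time $1$. Always taking the larger index is wrong with probability one at $\theta=-4$, and always taking the smaller is wrong with probability one at $\theta=4$. Rule (\ref{tie}) gives the correct decision in both cases.

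\section{Conclusion}\label{secEnd}

Unimodality puts the verdicts of the consecutive ratios in order, and it makes the likelihood monotone in $\theta$ on the samples that lead to a one-sided error. Both facts hold sample by sample. A union bound and an integration then yield all of Chen's theorem, with no maximal inequality and no analysis of the direction in which the ratios drift.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We begin with the deterministic observation.

\begin{lemma}\label{key}
Fix $n$ and a sample for which $f_n$ has mode $\mode$ and none of $C_{n,1},\dots,C_{n,m-1}$ occurs. Then some index $j$ qualifies and satisfies (\ref{tie}).
\end{lemma}

\begin{pf}
By hypothesis, $R_{n,i}$ or $L_{n,i}$ occurs for each $0<i<m$. We claim that
\[
\text{(a) if $b_i\le\mode$, then $R_{n,i}$ occurs;}\qquad
\text{(b) if $\mode\le a_i$, then $L_{n,i}$ occurs.}
\]
Indeed, if $b_i\le\mode$ and $L_{n,i}$ occurs, then $f_n(a_i)\le f_n(b_i)\le\beta_if_n(a_i)$. Hence $f_n(a_i)=0$, and $R_{n,i}$ occurs too. This proves (a), and (b) is symmetric.

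Let $j$ be the largest $i\in\{1,\dots,m-1\}$ such that $a_i<\mode$ and $R_{n,i}$ occurs, with $j=0$ if there is none. Then $a_j\le\mode$. For $0<i<j$ we have $b_i\le a_j$, so (a) gives $R_{n,i}$. For $j<i<m$, maximality shows that $\mode\le a_i$ or that $R_{n,i}$ fails. Either alternative implies both $L_{n,i}$ and $\mode<b_i$: the first by (b), the second by the hypothesis and (a). Thus $j$ qualifies and $\mode\le b_{j+1}$, the latter being trivial for $j=m-1$.
\end{pf}

Conversely, if some index qualifies at time $n$, then by definition no $C_{n,i}$ occurs. The lemma therefore applies at time $\tau$, and $j=D$ satisfies (\ref{tie}) whether or not there is a tie.

\subsection{Proof of Statements (I)--(III)}

Fix $0<j<m$ and parameters $\theta\le\eta\le a_j$. On the set of samples $(x_1,\dots,x_n)$ with $\tau=n$ and $D\ge j$, the event $R_{n,j}$ occurs and $a_j\le a_D\le\mode$. On this set, therefore,
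\begin{equation}\label{chain}
f_n(\theta)\le f_n(\eta)\le f_n(a_j)\le\alpha_jf_n(b_j).
\end{equation}
Integrating over the set with respect to $\mu_n$ and summing over $n\in\NN$, we get
\[
\Pr\{D\ge j\mid\theta\}\le\Pr\{D\ge j\mid\eta\}\le\alpha_j\Pr\{D\ge j\mid b_j\}\le\alpha_j.
\]
This proves both assertions of (II).

On $\{\tau=n,\ D<j\}$, the event $L_{n,j}$ occurs and $\mode\le b_{D+1}\le b_j$. For parameters $\theta\ge\eta\ge b_j$ we thus have
\begin{equation}\label{mirror}
f_n(\theta)\le f_n(\eta)\le f_n(b_j)\le\beta_jf_n(a_j),
\end{equation}
and the same integration proves (III).

Rejection of $\HH_i$ is the union of $\{D\ge i+1\}$ and $\{D<i\}$. The first event is empty for $i=m-1$, and the second for $i=0$. For $b_i\le\theta\le a_{i+1}$, adding the bounds in (II) and (III) proves (I).

\subsection{Proof of the Termination Property}

Lemma~\ref{key} and its converse show that some index qualifies at time $n$ if and only if no $C_{n,i}$ occurs. This is the description of $\tau$ in (IV). It follows that for every $n\in\NN$,
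\[
\Pr\{\tau=\infty\mid\theta\}\le\Pr\{\tau>n\mid\theta\}\le\sum_{i=1}^{m-1}\Pr\{C_{n,i}\mid\theta\}.
\]
Under (\ref{escape}), the right side tends to $0$ as $n\to N^*$. \hfill$\Box$

\section{Proof of Theorem \ref{simple}}\label{appB}

The last inequalities in (\ref{chain}) and (\ref{mirror}) use only the fact that $D$ qualifies. Integrating them as above gives $\Pr\{D\ge j\mid\vartheta_{j-1}\}\le\alpha_j$ and $\Pr\{D<j\mid\vartheta_j\}\le\beta_j$. To obtain the risk bound, add the first with $j=i+1$ to the second with $j=i$, omitting the empty event when $i=m-1$ or $i=0$. The proof of (IV) applies unchanged. \hfill$\Box$

\end{document}
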